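# A Sharp Trade-off Between Subspace Size and Gradient Evaluations in High-Accuracy Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The subspace version of the Powell–Yuan algorithm retains all past gradients of the objective and of the $m$ constraints, and its authors asked for a way to control the size of the subspace. This paper determines the price of such control for the projection of a point onto the intersection of $m\geqslant2$ quadrics of rank $p\geqslant2$ in $n\geqslant mp$ variables. The methods considered are deterministic and use vectors only through linear combinations and inner products; scalar computation is free. On every open ball of such problems, and for every sufficiently small tolerance, a method that holds at most $r$ vectors needs $(m-1)p(p-1)/(2r)$ evaluations in the worst case. On generic solvable problems this bound is attained, including its constant, when $m\ll r\ll mp$. In contrast, $p+1$ evaluations suffice there if all gradients are retained, and for $m=1$ seven vectors and $2p+1$ evaluations suffice. The proof uses the Galois group of the Kuhn–Tucker equations and gives no explicit tolerance.

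**Keywords** Constrained optimization · Subspace methods · Limited memory · Lower bounds

**Mathematics Subject Classification (2020)** 90C30 · 90C60 · 65K05 · 12F10

## 1 Introduction

This paper concerns subspace methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h_j(x)=0,\quad j=1,\cdots,m. \tag{1.1}$$

Write $c=(h_1,\cdots,h_m)^T$, $A=(\nabla h_1,\cdots,\nabla h_m)$ and $g=\nabla f$, and let a subscript $k$ denote the value at $x_k$. An *evaluation* computes $f$, $c$, $g$ and $A$ at one point. A point $x$ is accepted as a solution if

$$\|c(x)\|_2+\min_{\lambda}\|g(x)-A(x)\lambda\|_2\leqslant\varepsilon. \tag{1.2}$$

The algorithm of Powell and Yuan [19] takes its trial steps from the subproblem of Celis, Dennis and Tapia (CDT) [5],

$$\min_d\ g^Td+\tfrac12d^TBd\quad\text{s.t.}\quad\|c+A^Td\|_2\leqslant\xi,\quad\|d\|_2\leqslant\Delta. \tag{1.3}$$

Extending Wang and Yuan [21], Grapiglia, Yuan and Yuan [10] showed that, with the usual quasi-Newton updates and a suitable start, the $k$th step lies in

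$$G_k=\operatorname{span}\{\nabla h_1(x_i),\cdots,\nabla h_m(x_i),g_i:\ i\leqslant k\}. \tag{1.4}$$

Their algorithm maintains a basis of $G_k$ by Gram–Schmidt orthogonalization. The basis may gain $m+1$ vectors per iteration, and they left the control of its size for future work. Costa and Grapiglia [6] used the same subspace in an augmented Lagrangian method, and Zhao and Fan [22] studied other subspaces for a single CDT subproblem.

On unconstrained convex quadratics a small subspace costs nothing, as the conjugate gradient method shows; see [1] for a quasi-Newton version. The Lanczos process likewise handles one quadratic constraint [9]. The closest negative result known to us is the theorem of Faber and Manteuffel [8], which excludes optimal short recurrences of a prescribed form for most nonsymmetric linear systems. Memory–query trade-offs have been proved for nonsmooth convex optimization, with memory measured in bits, by Marsden et al. [16] and later authors [3, 17]. These results do not apply to the smooth problems studied here.

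We ask how much *any* method can gain by discarding or merging the vectors in (1.4). Let $r_k$ be the number of vectors held at the $k$th evaluation, in the sense of Definition 2.1 below. For projection onto $m\geqslant2$ quadrics of rank $p\geqslant2$, with $n\geqslant mp$ and $\varepsilon$ sufficiently small, we prove the worst-case bound

$$\sum_k r_k\geqslant\tfrac12(m-1)p(p-1) \tag{1.5}$$

on every open ball of problems. On generic solvable problems, (1.5) is attained up to $O(mp)$, while a method that keeps all of $G_k$ achieves $\frac12mp^2+O(mp)$. Thus, to leading order, size control can save at most the fraction $1/m$ of this sum, and halving a cap $r$ with $m\ll r\ll mp$ doubles the number of evaluations.

The Kuhn–Tucker points are algebraic functions of the data. We show that a method which finds one of them has in effect resolved all of them, that together they involve about $\binom m2p^2$ independent square roots, and that each inner product accounts for at most one of these roots. The degree of such algebraic functions was computed by Nie and Ranestad [18], and Duff [7] uses Galois groups to measure a different kind of complexity. The idea of bounding a number of parameters by independent square roots comes from the theory of essential dimension [4, 20]. Here it is adapted to adaptive queries and approximate answers.

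Section 2 defines the methods and the problems. Section 3 gives an algorithm with a subspace of prescribed size. Section 4 proves the lower bound, and Sect. 5 derives the trade-off and a consequence for (1.3).

## 2 Subspace Properties

**Definition 2.1** A *subspace method* starts with $x_1=0$ and an empty matrix $Z_1$. At iteration $k$ it makes an evaluation at a point $x_k=Z_k\bar x_k$, forms $Y_k=[Z_k\ A_k\ g_k]$, and is told $f(x_k)$, $c_k$ and $Y_k^TY_k$. It then either returns a point $Y_k\bar x$, or chooses $Z_{k+1}=Y_kC_k$ and $\bar x_{k+1}$. All choices are arbitrary functions of all the numbers told so far. The *size* $r_k$ is the number of columns of $Y_k$, plus one for $x_k$. The *cost* of a run is $\sum_kr_k$.

*Remark 2.1* The subspace algorithm of [10], started at the origin, is of this type until it switches to the full space. So are its variants with restarts, drop tolerances, limited-memory updates or spectral truncation. Orthogonalizing the new gradients takes $O(mnr_k)$ flops, so the cost measures the total Gram–Schmidt work.

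The problems we consider are

$$f(x)=\tfrac12x^Tx+a_0^Tx,\qquad h_j(x)=\tfrac12x^TH_jx+a_j^Tx+\kappa_j,\qquad H_j=U_jU_j^T, \tag{2.1}$$

with $U_j\in\mathbb R^{n\times p}$. The entries of all the $U_j$, $a_j$ and $\kappa_j$ form the data vector $\theta\in\mathbb R^N$, where $N=nmp+n(m+1)+m$. With $W(\lambda)=I-\sum_j\lambda_jH_j$, the Kuhn–Tucker equations are

$$W(\lambda)x+a_0-\sum_{j=1}^m\lambda_ja_j=0,\qquad c(x)=0. \tag{2.2}$$

Let $v_i=H_1^{i-1}a_0$, $V=[v_1\cdots v_p]$ and

$$S=[a_0\ \cdots\ a_m\ \ H_1V\ \cdots\ H_mV].$$

The upper bounds use the following assumption. The lower bounds do not.

**A1** The system (2.2) has a real solution, and every $U_j^TV$ is nonsingular.

*Remark 2.2* There are open balls of data on which A1 holds. The polynomial $\prod_j\det U_j^TV$ is not identically zero: take all $U_j$ equal, with orthogonal columns of distinct positive lengths, and let $a_0$ be the sum of these columns. Then $U_j^TV$ is a scaled Vandermonde matrix. Moreover, by the implicit function theorem, (2.2) is solvable near any data with $a_0=0$, $\kappa=0$ and independent $a_1,\cdots,a_m$.

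**Lemma 2.1** *Suppose that* A1 *holds. Then $S^TS$ and $\kappa$ determine a vector $\bar x$ such that $S\bar x$ is a Kuhn–Tucker point.*

*Proof* Since $U_j^TV$ is nonsingular,

$$H_j=(H_jV)(V^TH_jV)^{-1}(H_jV)^T.$$

The columns of $V$ and of $H_jV$ are columns of $S$. Hence $H_jS=SN_j$ for a matrix $N_j$ computable from $S^TS$. It follows that $c(S\bar x)$ and $\|g(S\bar x)-A(S\bar x)\lambda\|_2^2$ are known polynomials in $(\bar x,\lambda)$. They have a common real zero, because every solution of (2.2) satisfies $x=-a_0+\sum_j\lambda_j(H_jx+a_j)\in\operatorname{range}S$. □

*Remark 2.3* The evaluation at $0$ gives $a_0,\cdots,a_m$ and $\kappa$. The evaluation at $v_i$ gives $H_jv_i=\nabla h_j(v_i)-a_j$ for all $j$, and in particular $v_{i+1}$. So under A1 a method that keeps a basis of $G_k$ finds a Kuhn–Tucker point in $p+1$ evaluations. Since $g_k=x_k+a_0$, we have $\dim G_k\leqslant km+1$, and the cost is at most $\frac12mp^2+O(mp)$.

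The lower bound will be proved for a wider class of procedures.

**Definition 2.2** A *strategy of degree $D$ with $M$ queries* chooses real polynomials $P_1,\cdots,P_M$ in turn, and is told $P_i(\theta)$ after choosing $P_i$. It then chooses a polynomial map $Q:\mathbb R^N\to\mathbb R^n$, and its output is $Q(\theta)$. All degrees are at most $D$, and each choice is an arbitrary function of the earlier answers.

**Lemma 2.2** *Let $m\geqslant2$. If a subspace method has cost at most $L$ on a set of problems* (2.1), *then its outputs on this set are those of a strategy of degree $4L$ with $mL$ queries.*

*Proof* Once the earlier choices are fixed, induction shows that the entries of $Y_k$ are polynomials in $\theta$ of degree at most $2k-1$. Since $k\leqslant L$, the output and all numbers told to the method are polynomials of degree at most $4L$.

Query $a_0^Ta_0$ once, and query $c_k$ and $A_k^TY_k$ at iteration $k$. This suffices. Indeed, suppose that $Z_k^TZ_k$ and $Z_k^Ta_0$ are known. Since $g_k=Z_k\bar x_k+a_0$, the queries determine $f(x_k)$, $Y_k^TY_k$ and $Y_k^Ta_0$, and hence $Z_{k+1}^TZ_{k+1}$ and $Z_{k+1}^Ta_0$. By the symmetry of $A_k^TA_k$, iteration $k$ uses at most $m+m(r_k-1)-\binom m2\leqslant mr_k-1$ queries. □

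## 3 The Algorithm

By Lemma 2.1 it is enough to learn $S^TS$, and this can be done without storing $S$. Write $u_{ij}=H_jv_i$ for $1\leqslant i\leqslant p$ and $2\leqslant j\leqslant m$.

**Algorithm 3.1** (Subspace Method of Prescribed Size)

Step 0 Given an integer $s$ with $1\leqslant s\leqslant p$, evaluate at $0$ and keep $a_0,\cdots,a_m$ for the whole run. Set $l:=1$.

Step 1 For $i=l,\cdots,p$, evaluate at $v_i$ and replace $v_i$ by $v_{i+1}$. If $i<l+s$, keep $u_{i2},\cdots,u_{im}$ until the end of this loop. If $i=l+s-1$, save a copy of $v_{l+s}$.

Step 2 Set $l:=l+s$. If $l\leqslant p$, repeat Step 1 from the saved copy.

Step 3 Compute $\bar x$ as in Lemma 2.1.

Step 4 Evaluate again at $v_1,\cdots,v_p$, accumulating $S\bar x$ in a single vector, and return it.

**Theorem 3.1** *Let $m\geqslant1$ and suppose that* A1 *holds. Algorithm* 3.1 *returns a Kuhn–Tucker point after at most $p^2/(2s)+2p+1$ evaluations, and $r_k\leqslant s(m-1)+2m+5$ for all $k$. For $s=p$ it makes $2p+1$ evaluations, and its cost is at most*

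$$\tfrac12(m-1)p(p-1)+(2m+5)(2p+1). \tag{3.1}$$

*Proof* We first check that $S^TS$ is known in Step 3. Inner products with $a_0,\cdots,a_m$ are seen because these vectors are always held. The number $v_i^Tv_{i'}$ depends only on $i+i'$, so it is seen for some pair with $|i-i'|\leqslant1$. The loop that keeps $u_{ij}$ reveals $u_{ij}^Tu_{i'j'}$ for $i\leqslant i'\leqslant p$, and $u_{ij}^Tv_{i'}$ for $i\leqslant i'\leqslant p+1$. For $i'<i$ we use $u_{ij}^Tv_{i'}=u_{i'j}^Tv_i$.

The loops of Step 1 make $\sum_{i\geqslant0}\max\{p-is,0\}\leqslant p+p^2/(2s)$ evaluations, and Steps 0 and 4 make $p+1$. The matrix $Z_k$ contains the $m+1$ vectors $a_j$, the current $v_i$, one saved or accumulated vector, and at most $s(m-1)$ vectors $u_{ij}$. Adding $m+2$ gives the bound on $r_k$. If $s=p$ there is one loop, and $(i-1)(m-1)$ of the $u$-vectors are held when it reaches $v_i$. Summing gives (3.1). □

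*Remark 3.1* For $m=1$ and $s=p$, the algorithm holds at most seven vectors and makes $2p+1$ evaluations. In general it needs only $\frac12m(m-1)p^2+O(m^2p)$ inner products. Step 3 solves a polynomial system exactly, and this scalar work is not counted.

## 4 The Lower Bound

Throughout this section we assume

$$m\geqslant2,\qquad q:=\min\{p,\lfloor n/m\rfloor\}\geqslant2,\qquad\text{and put}\quad E:=\tbinom m2q(q-1). \tag{4.1}$$

We use four standard facts.

- **F1** (Tarski–Seidenberg [2, Chap. 2]) Let $R_1\subset R_2$ be real closed fields. A first-order statement about ordered fields, with parameters in $R_1$, holds in $R_1$ if and only if it holds in $R_2$.
- **F2** The Puiseux series over a real closed field form a real closed field, and those over its algebraic closure form an algebraically closed field [2, Chap. 2]. The field $\mathbb H$ of formal series $\sum_\sigma b_\sigma z^\sigma$, with complex coefficients and well-ordered sets of real exponents, is algebraically closed [15]. Its subfield of series with real coefficients is therefore real closed.
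- **F3** (Wielandt [14, Theorem 2.6]) In a finite group, every minimal normal subgroup normalizes every subnormal subgroup.
- **F4** An isolated zero of $m$ holomorphic equations in $m$ unknowns persists under small holomorphic perturbations [11, Chap. 5].

For $y\in\mathbb H$, let $\operatorname{val}y$ be its least exponent, with $\operatorname{val}0=\infty$. We now regard the entries of $\theta$ as indeterminates. Let $K=\mathbb C(\theta)$, let $\Omega$ be an algebraic closure of $K$, and let $\Gamma=\operatorname{Gal}(\Omega/K)$. Let $\Sigma$ be the set of solutions $(x,\lambda)$ of (2.2) over $\Omega$. Transposes involve no complex conjugation.

The first lemma uses the method of Harris [12] for proving double transitivity.

**Lemma 4.1** *Every solution of* (2.2) *in an extension field of $K$ is algebraic over $K$. The set $\Sigma$ is finite, its elements have distinct components $x$, and $\Gamma$ acts doubly transitively on it.*

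*Proof* For any solution, (2.2) expresses $a_0$ and $\kappa$ as polynomials in the $N$ entries of

$$(U_1,\cdots,U_m,a_1,\cdots,a_m,x,\lambda). \tag{4.2}$$

These entries thus generate over $\mathbb C$ a field containing $K$. Hence they are algebraically independent, and they are algebraic over $K$. Matching the entries (4.2) of two solutions gives a $K$-isomorphism, so $\Sigma$ is a single finite orbit. Independence also shows that $W(\lambda)$ is nonsingular and that $A(x)$ has rank $m$. Therefore two distinct solutions differ both in $x$ and in $\lambda$.

Let $X$ be the set of complex points $(\theta,x,\lambda,x',\lambda')$ such that both pairs solve (2.2), $\delta=x'-x\neq0$ and $\mu=\lambda'-\lambda\neq0$. Let $\hat x$ and $\hat\lambda$ be the midpoints of the two pairs. Eliminate $a_0$ and $\kappa$ by the first system, and use $J=A(\hat x)$ as coordinates in place of $a_1,\cdots,a_m$. The remaining equations are the differences of the two systems:

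$$J\mu=W(\hat\lambda)\delta,\qquad J^T\delta=0. \tag{4.3}$$

The linear map $J\mapsto(J\mu,J^T\delta)$ has a kernel of dimension $(n-1)(m-1)$, so its image is the hyperplane $\{(y,y'):\delta^Ty=\mu^Ty'\}$. Thus (4.3) is solvable for $J$ exactly when

$$\delta^T\delta-\sum_j\hat\lambda_j\,\delta^TU_jU_j^T\delta=0.$$

This polynomial has degree one in $\hat\lambda$. Its coefficient $\delta^T\delta$ is irreducible, since $n\geqslant3$, and does not divide $\delta^TU_1U_1^T\delta$. So the polynomial is irreducible. Consequently $X$ is a bundle of affine spaces over an open part of an irreducible hypersurface in the variables $(U_1,\cdots,U_m,\hat x,\hat\lambda,\delta,\mu)$. It is irreducible, of dimension

$$(nmp+2n+2m-1)+(n-1)(m-1)=N.$$

An ordered pair of distinct elements of $\Sigma$ gives an $\Omega$-point of $X$ of transcendence degree $N$, that is, a generic point. Any two generic points are matched by a $\mathbb C$-isomorphism of the fields they generate. This isomorphism fixes $\theta$, and so extends to an element of $\Gamma$. □

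**Lemma 4.2** *There are real numbers $\nu_1,\cdots,\nu_N$, linearly independent over $\mathbb Q$, and a $\mathbb C$-embedding $\Omega\subset\mathbb H$ with the following properties.*

(i) *All exponents of elements of $K$ lie in $\Lambda=\mathbb Z\nu_1+\cdots+\mathbb Z\nu_N$.*

(ii) *For each $l\leqslant E$ there are $(x,\lambda)\in\Sigma$, an index $i$ and a number $\tau_i\in\mathbb C$ with $\operatorname{val}(\lambda_i-\tau_i)=\nu_l/2$.*

*Proof* Where $W(\lambda)$ is nonsingular, let $x(\lambda,\theta)$ solve the first equation in (2.2), and let $\phi(\lambda,\theta)$ be the value of $f-\lambda^Tc$ at this point. The remaining equations are

$$\Phi_i(\lambda,\theta):=h_i(x(\lambda,\theta))=-\partial\phi/\partial\lambda_i=0,\qquad i=1,\cdots,m.$$

*A degenerate problem.* Let $\zeta=\exp(\pi\sqrt{-1}/q)$ and $\Xi=\operatorname{diag}(\zeta,\zeta^2,\cdots,\zeta^q)$. Split $x$ into blocks $x^{(1)},\cdots,x^{(m)}$ of length $q$ and a remainder. Define complex data $\theta^0$ by

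$$U_j^Tx=(\Xi x^{(j)},0),\qquad a_j=0,\qquad a_0^{(j)}=-\Xi^{-1}(1,\cdots,1)^T,\qquad\kappa_j=(q-1)^2/8$$

for $j=1,\cdots,m$, the rest of $a_0$ being zero. The entries of $\Xi x^{(j)}(\lambda,\theta^0)$ are then $1/(1-\omega\lambda_j)$, where $\omega$ runs over the $q$th roots of unity. Expansion in powers of $t$ gives

$$\sum_\omega\frac1{(1-\omega t)^2}=\frac{q\,(1+(q-1)t^q)}{(1-t^q)^2}.$$

Hence

$$\Phi_j(\lambda,\theta^0)=\psi(\lambda_j),\qquad\psi(t)=\frac18\left(\frac{q+1+(q-1)t^q}{1-t^q}\right)^2. \tag{4.4}$$

The zeros of $\psi$ form the set $\mathcal Z$ of the $q$ roots of $t^q=-(q+1)/(q-1)$, and each has order exactly two.

*Independent perturbations.* For $\tau\in\mathcal Z^m$, let $\ell_{i,\tau}$ be the differential of $\Phi_i(\tau,\cdot)$ at $\theta^0$. We claim that these linear forms span a space of dimension at least $E$.

Add $\frac12x^TCx$ to $f$, where $C$ is small and complex symmetric, and substitute $x=(I+C)^{-1/2}\tilde x$. The result is again of the form (2.1), with data depending analytically on $C$. The substitution does not change $\phi$, so the first variation of $\phi$ is $\frac12x(\lambda,\theta^0)^TCx(\lambda,\theta^0)$. By partial fractions, the functions $1/(1-\omega t)$ span the same space as $\varphi_\alpha(t)=t^\alpha/(1-t^q)$, $0\leqslant\alpha<q$. Therefore every function

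$$P(\lambda)=\sum_{i<j}\ \sum_{\alpha\neq\beta}b^{ij}_{\alpha\beta}\,\varphi_\alpha(\lambda_i)\varphi_\beta(\lambda_j)$$

is a first variation of $\phi$. There are $E$ coefficients, so it suffices to show that they all vanish if $\nabla P=0$ on $\mathcal Z^m$.

Put $\alpha_*=(q+1)/2$. On $\mathcal Z$ we have

$$\varphi_\alpha(t)=\frac{q-1}{2q}\,t^\alpha,\qquad t\varphi_\alpha'(t)=(\alpha-\alpha_*)\varphi_\alpha(t).$$

Thus $\lambda_i\,\partial P/\partial\lambda_i$ agrees on the grid $\mathcal Z^m$ with a polynomial of degree less than $q$ in each variable, and this polynomial must be zero. For $\beta\neq0$, its coefficient of $\lambda_i^\alpha\lambda_j^\beta$ is a nonzero multiple of $(\alpha-\alpha_*)b^{ij}_{\alpha\beta}$. So $b^{ij}_{\alpha\beta}=0$ if $\beta\neq0$ and $\alpha\neq\alpha_*$. Differentiating in $\lambda_j$ gives the same conclusion if $\alpha\neq0$ and $\beta\neq\alpha_*$. Every pair $\alpha\neq\beta$ falls under one of these cases, which proves the claim.

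*The embedding.* Choose a basis $\eta_1,\cdots,\eta_N$ of the linear forms in $\theta-\theta^0$ whose first $E$ members are among the $\ell_{i,\tau}$. Choose rationally independent $\nu_l\in[1,3/2)$, and send $\eta_l$ to $z^{\nu_l}$. This embeds $K$ in $\mathbb H$ and gives (i). By F2 the embedding extends to $\Omega$.

Fix $l\leqslant E$, with $\eta_l=\ell_{i,\tau}$. By (4.4) and F4, for each real $\varrho>0$, all complex data in some neighborhood of $\theta^0$ admit a solution of (2.2) with $\lambda$ within distance $\varrho$ of $\tau$. By F1, applied to real and imaginary parts, the same holds over $\mathbb H$, where our $\theta$ is infinitely close to $\theta^0$. All solutions over $\mathbb H$ lie in the finite set $\Sigma$. Hence one of them has $\operatorname{val}(\lambda_j-\tau_j)>0$ for every $j$.

In the ring of rational functions regular at $(\tau,\theta^0)$, write

$$\Phi_j=\psi(\lambda_j)+\ell_{j,\tau}+e_j,$$

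where $e_j$ lies in the ideal generated by the products $\eta_a\eta_b$ and $\eta_a(\lambda_b-\tau_b)$. At our solution, all elements of this ring have nonnegative valuation, and $\Phi_j=0$. Therefore

$$2\operatorname{val}(\lambda_j-\tau_j)=\operatorname{val}\psi(\lambda_j)\geqslant1\quad\text{for all }j.$$

It follows that $\operatorname{val}e_i\geqslant3/2>\nu_l$. The $i$th equation now gives $2\operatorname{val}(\lambda_i-\tau_i)=\nu_l$. □

Let $\mathbb P$ be the field of Puiseux series in an indeterminate $\epsilon$ over $\Omega$. In the next lemma, $t_i$ stands for the answer to the $i$th query, and $F_i$ for what can be computed from the first $i$ answers.

**Lemma 4.3** *Let $t_1,\cdots,t_M\in\mathbb P$, and let $F_i$ be the algebraic closure of $\mathbb C(\epsilon,t_1,\cdots,t_i)$ in $\mathbb P$. Suppose that $t_i\in F_{i-1}[\theta]$ for all $i$. Let $x\in F_M[\theta]^n$, and suppose that its coefficient $x^0$ of $\epsilon^0$ belongs to a pair $(x^0,\lambda^0)\in\Sigma$. Then $M\geqslant E$.*

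*Proof* Let $\Gamma$ act on $\mathbb P$ through the coefficients, and let $\Gamma_i$ be the subgroup that fixes $F_i$ pointwise. The elements of $F_0$ have complex coefficients by F2, so $\Gamma_0=\Gamma$. An element of $\Gamma_{i-1}$ fixes $t_i$. Hence

$$\gamma F_i=F_i\quad\text{for all }\gamma\in\Gamma_{i-1}, \tag{4.5}$$

and $\Gamma_i$ is normal in $\Gamma_{i-1}$.

Let $\bar\Gamma$ and $\bar\Gamma_M$ be the permutation groups induced on $\Sigma$. The group $\bar\Gamma$ is doubly transitive by Lemma 4.1, and nontrivial because Lemma 4.2 gives a solution not defined over $K$. So any minimal normal subgroup of $\bar\Gamma$ is transitive. By F3 it normalizes $\bar\Gamma_M$, and therefore permutes the fixed points of $\bar\Gamma_M$. There is such a fixed point, because $\Gamma_M$ fixes $x$, hence $x^0$, hence $(x^0,\lambda^0)$. We conclude that

$$\Gamma_M\ \text{fixes every element of}\ \Sigma. \tag{4.6}$$

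Embed $\Omega$ as in Lemma 4.2. For nonzero $y\in\mathbb P$, let $w(y)$ be the valuation of its leading coefficient, so that $w(yy')=w(y)+w(y')$. Let $\mathcal V$ be the $\mathbb Q$-span of $w(F_M\setminus\{0\})$. If $w(y_1),\cdots,w(y_d)$ are rationally independent, then distinct monomials in $\epsilon,y_1,\cdots,y_d$ have distinct pairs (order in $\epsilon$, value of $w$). In a complex linear combination of these monomials, the term with the lexicographically least pair cannot cancel. So these $d+1$ elements are algebraically independent over $\mathbb C$. Since $F_M$ has transcendence degree at most $M+1$, we get $\dim\mathcal V\leqslant M$.

Suppose that $M<E$. If $\nu_l/2\in\Lambda+\mathcal V$ for every $l\leqslant E$, then $\mathcal V$ contains elements of $\Lambda$ congruent to $\nu_1,\cdots,\nu_E$ modulo $2\Lambda$. These are rationally independent, which is impossible. So some $\nu_l/2$ with $l\leqslant E$ has order two in $\mathbb R/(\Lambda+\mathcal V)$. As $\mathbb C^*$ is divisible, there is a homomorphism $\chi:\mathbb R\to\mathbb C^*$ that is trivial on $\Lambda+\mathcal V$ and has $\chi(\nu_l/2)=-1$. The automorphism

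$$\sum b_\sigma z^\sigma\mapsto\sum\chi(\sigma)b_\sigma z^\sigma$$

of $\mathbb H$ fixes $K$, and so restricts to an element $\gamma\in\Gamma$.

We show by induction that $\gamma\in\Gamma_M$. Let $\gamma\in\Gamma_{i-1}$ and $y\in F_i$. By (4.5), $\gamma y-y\in F_i$. The coefficients of $\gamma y-y$ involve only exponents $\sigma$ with $\chi(\sigma)\neq1$, and these lie outside $\mathcal V$. By the definition of $\mathcal V$, this forces $\gamma y-y=0$. So $\gamma\in\Gamma_i$.

However, $\gamma$ changes the sign of the leading term of the series in Lemma 4.2(ii). This contradicts (4.6). □

**Theorem 4.1** *Assume* (4.1). *For every open ball $\mathcal B\subset\mathbb R^N$ and every $D$, there is $\varepsilon_0>0$ such that no strategy of degree $D$ with fewer than $E$ queries has an output satisfying* (1.2) *with $\varepsilon=\varepsilon_0$ for all $\theta\in\mathcal B$.*

*Proof* Let $M=E-1$, and identify polynomials of degree at most $D$ with their coefficient vectors. If the theorem is false, then the following first-order statement holds over $\mathbb R$ for every $\varepsilon>0$:

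$$\exists P_1\,\forall t_1\cdots\exists P_M\,\forall t_M\ \exists Q\ \forall\vartheta\in\mathcal B:\quad\big(P_i(\vartheta)=t_i\text{ for all }i\big)\Rightarrow Q(\vartheta)\text{ satisfies (1.2) for the data }\vartheta. \tag{4.7}$$

Order $\mathbb R(\theta)$ so that $\theta$ is infinitely close to the center of $\mathcal B$. Let $R$ be its real closure, and take $\Omega=R[\sqrt{-1}]$. Let $\mathbb P_R\subset\mathbb P$ be the real closed field of Puiseux series over $R$, in which $\epsilon$ is positive and smaller than every positive element of $R$. By F1, (4.7) holds in $\mathbb P_R$ with $\varepsilon=\epsilon$.

We choose witnesses $P_1,P_2,\cdots$ in turn and answer with $t_i=P_i(\theta)$. Define $F_i$ as in Lemma 4.3. After $i$ answers, the parameters of the remaining statement lie, by induction, in the real closed field $F_i\cap\mathbb P_R$. By F1, the next witness can be taken with coefficients in that field. We obtain $t_i\in F_{i-1}[\theta]$, a point $x=Q(\theta)\in F_M[\theta]^n$, and a vector $\lambda$ over $\mathbb P_R$ such that $\rho=g(x)-A(x)\lambda$ and $\rho'=c(x)$ have positive order in $\epsilon$. Then $(x,\lambda)$ solves (2.2) exactly for the data $\theta'$ obtained by replacing $a_0$ with $a_0-\rho$ and $\kappa$ with $\kappa-\rho'$.

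Each coordinate $y$ of a solution in $\Sigma$ satisfies a polynomial equation $\Pi(\theta,y)=0$ whose leading coefficient $\pi(\theta)$ in $y$ is nonzero. After $a_0$ and $\kappa$ are eliminated, this is an identity in the independent quantities (4.2). So the corresponding coordinate $y$ of our $(x,\lambda)$ satisfies $\Pi(\theta',y)=0$. The coefficients of this equation have nonnegative order in $\epsilon$, and the leading one has constant term $\pi(\theta)\neq0$. Hence $y$ has nonnegative order.

Taking constant terms in (2.2) now gives $(x^0,\lambda^0)\in\Sigma$. By Lemma 4.3, $M\geqslant E$, a contradiction. □

*Remark 4.1* For $n\geqslant mp$, Remark 3.1 shows that the count $E$ is exact up to $O(m^2p)$ on balls where A1 holds, provided $D$ is large enough.

## 5 The Optimal Trade-off

**Theorem 5.1** *Let $m\geqslant2$, $p\geqslant2$ and $n\geqslant mp$, and let $\mathcal B$ be an open ball of problems* (2.1). *There is $\varepsilon_0>0$ such that the following holds for $0\leqslant\varepsilon\leqslant\varepsilon_0$. Call a subspace method successful if it returns a point satisfying* (1.2) *for every problem in $\mathcal B$.*

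(i) *Every successful method has cost at least $\frac12(m-1)p(p-1)$ on some problem in $\mathcal B$. If* A1 *holds on $\mathcal B$, some successful method exceeds this bound by at most $(2m+5)(2p+1)$ on all of $\mathcal B$.*

(ii) *Suppose that* A1 *holds on $\mathcal B$ and that $r\geqslant3m+4$ is an integer. Let $T(r)$ be the least worst-case number of evaluations among successful methods with $r_k\leqslant r$ for all $k$. Then*

$$\frac{(m-1)p(p-1)}{2r}\leqslant T(r)\leqslant\frac{(m-1)p^2}{2(r-3m-3)}+2p+1. \tag{5.1}$$

*Proof* Here $q=p$. Take $\varepsilon_0$ from Theorem 4.1 with $D=4E$. By Lemma 2.2, a successful method whose cost is always below $E/m=\frac12(m-1)p(p-1)$ would give a strategy that this theorem excludes. This proves the lower bound in (i), and the upper bound is (3.1).

A run with $T$ evaluations and sizes at most $r$ has cost at most $Tr$, which gives the lower bound in (ii). For the upper bound, let

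$$s'=\left\lfloor\frac{r-2m-5}{m-1}\right\rfloor\geqslant\frac{r-3m-3}{m-1}>0,$$

and apply Theorem 3.1 with $s=\min\{p,s'\}$. □

*Remark 5.1* The ratio of the two bounds in (5.1) tends to one when $r/m\to\infty$ and $r/(mp)\to0$. The ball $\mathcal B$ is arbitrary, so the lower bound does not depend on bad conditioning or on exceptional instances.

*Remark 5.2* Suppose that $r_k\leqslant bk+r_0$. For fixed $m$, $b>0$ and $r_0$, part (i) gives at least $(1-o(1))\,p\sqrt{(m-1)/b}$ evaluations as $p\to\infty$. This applies with $b=2$ to any method that remembers earlier iterations only through their secant pairs. It does not say that the Powell–Yuan iterates themselves need all of $G_k$, since their matrices $B_k$ are determined by those pairs.

Finally we turn to the CDT subproblem. With the ball constraint alone, and outside the hard case, the Lanczos process gives the exact solution with $O(n)$ inner products [9]. With both constraints active, no such process exists in general.

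**Corollary 5.1** *Let $n\geqslant4$ and $q=\lfloor n/2\rfloor$. Consider a nonempty open set of strictly feasible subproblems* (1.3) *in which $B$ is positive definite, $A$ is square and nonsingular, and both constraints are active at the solution. Suppose that an algorithm forms vectors from $g$ and $c$ by linear combinations and a bounded number of products with $B$, $A$ and $A^T$. Suppose that its choices depend only on $\xi$, $\Delta$ and the inner products it has computed. If it solves all these subproblems exactly, then on one of them it computes at least $q(q-1)-4$ inner products.*

*Proof* Take $m=2$ and $p=n$ in (2.1), with $U_1$ and $U_2$ nonsingular, and substitute $d=U_1^Tx+U_1^{-1}a_1$. Then

$$f=g^Td+\tfrac12d^TBd+\text{const},\qquad2h_1=\|d\|_2^2-\Delta^2,\qquad2h_2=\|c+A^Td\|_2^2-\xi^2,$$

where $B=(U_1^TU_1)^{-1}$ and $A=U_1^{-1}U_2$. All of $g,B,c,A,\xi^2,\Delta^2$ are polynomials in $\theta$, $1/\det U_1$ and $1/\det U_2$. Each subproblem in the given set arises in this way, from $U_1=B^{-1/2}$, $U_2=U_1A$, $a_0=U_1g$, $a_1=0$, $a_2=U_2c$ and a suitable $\kappa$. By continuity, some ball $\mathcal B$ is mapped into the set.

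Query $\det U_1$, $\det U_2$, $\Delta^2$ and $\xi^2$, and then simulate the algorithm with one query per inner product. This is a strategy of bounded degree. By strict feasibility and convexity the solution has multipliers, and both constraints are active, so the corresponding $x$ satisfies (1.2) with $\varepsilon=0$. Now apply Theorem 4.1 with $E=q(q-1)$. □

## 6 Conclusion and Future Research

For high-accuracy projection onto $m\geqslant2$ generic quadrics of rank $p$ in at least $mp$ variables, we have determined the optimal trade-off for deterministic subspace methods. For $m\ll r\ll mp$, the number of evaluations is asymptotic to $(m-1)p^2/(2r)$. In this setting the growth of the subspace used in [10] is close to necessary, and the short recurrences of conjugate gradient type [13] cease to exist as soon as there is a second quadratic constraint.

The tolerance $\varepsilon_0$ depends on the dimensions and on the ball, and we have no estimate for it. It must be small on well-conditioned balls, where methods with few vectors converge linearly. A trade-off that is explicit in the accuracy and the conditioning remains open. So does the case of one quadratic constraint when the objective has a general Hessian.
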